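# Distributed zeroth-order online optimization with delay-independent regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a logarithmic factor, the price of communication delays in distributed online convex optimization with time-varying coupled constraints and two-point bandit feedback. Let $T$ be the horizon, $\tau$ the time needed to relay information across the network, and $\bar P$ a known bound on the path length of the comparator. A distributed primal-dual algorithm is presented whose expected dynamic regret is $O(\sqrt{T(1+\bar P)})$, with no dependence on the delays or the graph. Its expected constraint violation is

$$O\Big(\big(\sqrt{T(1+\bar P)}+\min\{\tau\sqrt{1+\bar P},\sqrt{\tau T}\}\big)\log T\Big),$$

and Slater's condition is not required. Delays up to order $\sqrt T$ therefore change neither rate. A lower bound shows that the additive delay term is unavoidable. A variant that knows none of $T$, $\tau$, and $\bar P$ improves both bounds of Inoue, Hayashi, and Takai for every value of their tuning parameter.

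## 1 | INTRODUCTION

Many networked systems, such as generators serving a common load, consist of agents that decide locally but share a budget. When costs and budgets change over time, their task is modelled as distributed online optimization with coupled constraints, and an algorithm is judged by its regret and its accumulated constraint violation. With exact gradients and undelayed links, primal-dual methods attain $O(\sqrt T)$ violation under Slater's condition [1, 2]. This rate has recently been extended to nonseparable problems [3].

Under bandit feedback, the agents observe only function values. With two evaluations per iteration and no delays, Yi et al. obtained $O(\sqrt T)$ static regret with $O(T^{3/4})$ violation [4]. The closest work to this paper is that of Inoue, Hayashi, and Takai [5], who allowed delayed communication over time-varying directed graphs. For $c\in(0,1/4)$, their Theorem 1 bounds the expected dynamic regret and violation by

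$$O\big(T^{\frac12+2c}+V_T\big)\quad\text{and}\quad O\big(T^{1-\frac c2}+V_T^{\frac12}T^{\frac{1-c}2}\big),\tag{1}$$

respectively. Here $V_T$ is the path length of the optimal strategies, with the $k$th increment weighted by $\sqrt k$. The violation exponent always exceeds $7/8$, and the network and delay parameters multiply the leading terms.

Better rates are known for a single decision maker. Sinha and Vaze used an exponential penalty to obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without Slater's condition [6], and dynamic comparators were treated in [7, 8]. These methods control a stricter violation measure that forbids cancellation over time. However, they must know whether the current decision is feasible, which no single agent knows when the constraint is coupled. Yu, Lee, and Lee obtained the same static rates from signed constraint values, with centralized and undelayed gradient feedback [9].

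Delays usually act multiplicatively. If all feedback is $\tau$ iterations late, regret of order $\sqrt{\tau T}$ is unavoidable [10]. For constrained problems with delayed feedback, Cao, Zhang, and Poor proved $O(\sqrt{\tau T})$ regret and $O(\tau^{1/4}T^{3/4})$ violation [11]. For a known path length, the prediction-dependent bounds of Abdullah et al. are of order $\tau^{3/2}\sqrt{T(1+\bar P)}$ in the worst case, up to a logarithm [12]. In the model of [5], however, each agent receives its own feedback at once, and only information about the other agents is late.

We show that this difference changes the effect of the delay. The contributions are as follows.

- **The regret does not depend on the network.** The proposed algorithm attains the optimal order $\sqrt{T(1+\bar P)}$ for every $\tau\le T$. The delay enters only the violation, and only additively. For bounded path length and $\tau=O(\sqrt T)$, the violation is $O(\sqrt T\log T)$, which improves on [4] even without delays.
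- **The delay term is necessary.** We prove a lower bound for all distributed algorithms. In fixed dimension, it determines the minimax value of the larger of the two metrics up to a factor $O(\log T)$.

Several ingredients come from earlier work. Exponentially growing multipliers are used in [6, 9], and starting them at a very small scale follows comparator-adaptive learning [13]. Acting on a predicted dual variable and correcting it afterwards is familiar from primal-dual splitting [14] and from the treatment of delay as optimism [15]. Tying an iterate to a slowly moving anchor is the elastic averaging of [16]. The lower bound uses the maximal variation of bounded martingales [17]. The main new step is to show that the energy dissipated by the anchor, together with that of the dual update, pays for the error caused by outdated dual variables.

Section 2 describes the model, and Section 3 presents the algorithm. Section 4 states the upper bounds. Section 5 derives the lower bound from a resource allocation example, and Section 6 concludes. The proofs are in the appendices.

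## 2 | PROBLEM FORMULATION

### 2.1 | Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\mathbb B^n$ and $\mathbb S^n$ for the unit ball and unit sphere of $\mathbb R^n$. Inequalities between vectors and the positive part $[\cdot]_+$ are taken componentwise. The map $v\mapsto\|[v]_+\|$ is monotone and subadditive. Logarithms are natural unless a base is shown.

Let $\Pi_{\mathcal S}$ be the projection onto a closed convex set $\mathcal S$. If $y^+=\Pi_{\mathcal S}(y-h)$ and $w\in\mathcal S$, then $\|y^+-w\|\le\|y-h-w\|$ and

$$2\langle h,y^+-w\rangle\le\|y-w\|^2-\|y^+-w\|^2-\|y^+-y\|^2.\tag{2}$$

### 2.2 | Multiagent system

The agents $\mathcal I=\{1,\dots,N\}$ act at iterations $k\in\mathcal K=\{1,\dots,T\}$, where $N,T\ge2$. They communicate over directed graphs $(\mathcal I,\mathcal E_k)$. If $(j,i)\in\mathcal E_k$, then during iteration $k$ agent $i$ receives the message that agent $j$ composed at the start of iteration $k-\kappa_{ij}^{(k)}$.

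**Assumption 1.** There are positive integers $B$ and $\mu$ such that the graph with edge set $\bigcup_{k=(l-1)B+1}^{lB}\mathcal E_k$ is strongly connected for every $l\ge1$, and $0\le\kappa_{ij}^{(k)}\le\mu-1$.

Suppose that each agent holds one vector of $\mathbb R^m$ at the start of an arbitrary iteration $k$. We call a positive integer $\tau$ a *latency* of the network if relaying makes all $N$ vectors known to every agent by the start of iteration $k+\tau$.

**Lemma 1.** *Under Assumption 1, $\tau_0=(N-1)(2B+\mu-2)$ is a latency if every agent forwards all of the $N$ labelled vectors that it currently holds. If a message can carry only one labelled vector, then $N\tau_0$ is a latency.*

We fix a latency $\tau\le T$, which may grow with $T$. Relaying replaces the push-sum averaging of [5]. It needs no edge weights, but each agent must know its label and $N$.

### 2.3 | Constrained online optimization

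At iteration $k$, agent $i$ chooses $x_i^{(k)}\in\mathcal X_i\subset\mathbb R^{n_i}$. Its private cost and constraint functions are $f_{i,k}:\mathcal X_i\to\mathbb R$ and $g_{i,k}:\mathcal X_i\to\mathbb R^m$. They are fixed in advance but unknown. Let

$$F_k(x)=\sum_{i\in\mathcal I}f_{i,k}(x_i),\qquad G_k(x)=\sum_{i\in\mathcal I}g_{i,k}(x_i),\qquad \bar n=\frac1N\sum_{i\in\mathcal I}n_i .$$

**Assumption 2.**

1. Each $\mathcal X_i$ is closed and convex, has diameter at most $1$, and contains $\zeta\mathbb B^{n_i}$ for a known $\zeta>0$.
2. Each $f_{i,k}$ is convex and $1$-Lipschitz.
3. The components of each $g_{i,k}$ are convex and Lipschitz, and the squares of their Lipschitz constants sum to at most $1$.

Up to a choice of units, these are the convexity, Lipschitz, and interior conditions of [5]. Slater's condition, which is also assumed there, is not needed.

A deterministic sequence $z=(z^{(k)})_{k\in\mathcal K}$ in $\mathcal X=\prod_i\mathcal X_i$ is a *feasible comparator* if $G_k(z^{(k)})\le\mathbf 0$ for all $k$. We assume that one exists. Its path length per agent is

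$$P(z)=\frac1N\sum_{i\in\mathcal I}P_i(z),\qquad P_i(z)=\sum_{k=1}^{T-1}\|z_i^{(k+1)}-z_i^{(k)}\|.$$

The dynamic regret and the constraint violation are

$$\mathrm{Reg}(z)=\sum_{k\in\mathcal K}\big(F_k(x^{(k)})-F_k(z^{(k)})\big),\qquad 
\mathrm{Reg}^c=\max_{1\le k'\le k''\le T}\Big\|\Big[\sum_{k=k'}^{k''}G_k(x^{(k)})\Big]_+\Big\|.$$

The metrics of [5] correspond to the single interval $[1,T]$ and to the *optimal strategies*, for which $z^{(k)}$ minimizes $F_k$ subject to $G_k\le\mathbf 0$. Assumption 2 and the inequality $G_k(x)\le G_k(x)-G_k(z^{(k)})$ give

$$|F_k(x)-F_k(z^{(k)})|\le N,\qquad\|[G_k(x)]_+\|\le N,\qquad\forall x\in\mathcal X.\tag{3}$$

### 2.4 | Bandit feedback

Set $\xi=1/T$, $\delta=\zeta/T\le1/(2T)$, and $\mathcal X_i'=(1-\xi)\mathcal X_i$. Then $\mathcal X_i'+\delta\mathbb B^{n_i}\subset\mathcal X_i$. For $\varphi:\mathcal X_i\to\mathbb R$ and $x\in\mathcal X_i'$, define

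$$\tilde\varphi(x)=\mathbb E_v[\varphi(x+\delta v)],\qquad 
\tilde d_\varphi(x,u)=\frac{n_i}{2\delta}\big(\varphi(x+\delta u)-\varphi(x-\delta u)\big)u,$$

where $v$ and $u$ are uniform on $\mathbb B^{n_i}$ and $\mathbb S^{n_i}$, respectively.

**Lemma 2.** *If $\varphi$ is convex and $L$-Lipschitz, then the following hold on $\mathcal X_i'$.*

1. *$\tilde\varphi$ is convex and differentiable, $\|\nabla\tilde\varphi\|\le L$, and $\varphi\le\tilde\varphi\le\varphi+\delta L$.*
2. *$\mathbb E_u[\tilde d_\varphi(x,u)]=\nabla\tilde\varphi(x)$.*
3. *$\mathbb E_u\|\tilde d_\varphi(x,u)\|^2\le2n_iL^2$.*

Parts 1 and 2 are standard; see [18] and Lemma 2 in [4]. Part 3 is due to Shamir [19], and its constant is checked in Appendix A.

At iteration $k$, agent $i$ draws an independent uniform direction $u_i^{(k)}$ and evaluates its functions at the two points $x_i^{(k)}\pm\delta u_i^{(k)}$. From these values it forms three quantities:

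- the estimate $\tilde d_i^{(k)}=\tilde d_{f_{i,k}}(x_i^{(k)},u_i^{(k)})$;
- the matrix $\tilde D_i^{(k)}\in\mathbb R^{n_i\times m}$ whose columns are the corresponding estimates for the components of $g_{i,k}$;
- the average $\bar g_i^{(k)}$ of the two observed values of $g_{i,k}$.

By convexity, $g_{i,k}(x_i^{(k)})\le\bar g_i^{(k)}$.

## 3 | DISTRIBUTED BANDIT FEEDBACK OPTIMIZATION WITH DELAY COMPENSATION

We divide time into blocks $\mathcal K_s=\{k_s,\dots,k_{s+1}-1\}$, where $k_s=(s-1)\tau+1$, and put

$$\Gamma_s=\frac1N\sum_{i\in\mathcal I}\sum_{k\in\mathcal K_s}\bar g_i^{(k)},\qquad M_{i,s}=\sum_{k\in\mathcal K_s}\tilde D_i^{(k)}.$$

Agent $i$ stores $M_{i,s}$ and shares only $\sum_{k\in\mathcal K_s}\bar g_i^{(k)}$. These sums are relayed during block $s+1$, so all agents know $\Gamma_s$ at the end of that block.

The algorithm takes two numbers $0\le P_0\le\bar P$. The number $\bar P$ bounds the path lengths covered by the guarantee, and $P_0$ is the path length for which the regret is tuned. Define

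$$K=\min\Big\{1+\bar P,\frac T\tau\Big\},\qquad W=\sqrt{\bar nT(1+\bar P)+\tau^2K},\tag{4}$$

$$\theta=\frac1{3\tau},\qquad\gamma=\sqrt{\frac{\bar nT}{1+P_0}},\qquad b=\frac{5W}{1+\bar P},\qquad H=36W.$$

Since $K\ge1$, we have $W\ge\tau\ge1$.

---

**ALGORITHM 1** Delay-compensated primal-dual algorithm with bandit feedback (agent $i$).

**Require:** $x_i^{(1)}=y_i^{(1)}=\mathbf 0$, $q_{-1}=q_0=\mathbf 0$, and $\Lambda_1=\Lambda_2=1/(18W)$.

**for** $s=1,2,\dots$ **do**

*Local steps.* Set $a_s=1/(\gamma+b\Lambda_s)$. For each $k\in\mathcal K_s$, compute

$$\ell_i^{(k)}=\tilde d_i^{(k)}+\Lambda_s\tilde D_i^{(k)}q_{s-2},\tag{5}$$

$$x_i^{(k+1)}=\Pi_{\mathcal X_i'}\big(x_i^{(k)}-\theta(x_i^{(k)}-y_i^{(k)})-a_s\ell_i^{(k)}\big),\tag{6}$$

$$y_i^{(k+1)}=y_i^{(k)}+\theta(x_i^{(k)}-y_i^{(k)}).\tag{7}$$

*Delayed step.* If $s\ge2$, let $t=s-1$ and compute

$$v_t=[q_{t-1}+\Gamma_t/H]_+,\qquad o_t=[\|v_t\|-1]_+,\qquad q_t=\frac{v_t}{1+o_t},\tag{8}$$

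$$\Lambda_{t+2}=\Lambda_{t+1}+\Lambda_to_t,\qquad e_t=\Lambda_t(q_t-q_{t-2}),\tag{9}$$

$$y_i^{(k_{s+1})}\leftarrow\Pi_{\mathcal X_i'}\big(y_i^{(k_{s+1})}-a_sM_{i,t}e_t\big).\tag{10}$$

**end for**

---

The variables $q_s$, $o_s$, and $\Lambda_s$ are the same for all agents. The vector $q_s$ is a virtual queue confined to the unit ball. Its overflow $o_s$ raises the scale $\Lambda_s$ of the dual variable, so $\Lambda_s$ and $1/a_s$ are non-decreasing.

The analysis assigns to block $s$ the dual variable $\rho_s=\Lambda_sq_s$, which is not available during that block. The agents use $\Lambda_sq_{s-2}=\rho_s-e_s$ instead. When the error $e_s$ becomes known, Equation (10) applies the missing gradient step to the anchor $y_i$. Equations (6) and (7) then pass it gradually to the decision. Below, $y_i^{(k_{s+1})}$ always means the value after this correction.

## 4 | CONVERGENCE ANALYSIS

Let $J=\lceil T/\tau\rceil$. For the analysis only, we continue the recursion through block $J+1$, with zero functions and $z^{(k)}=z^{(T)}$ for $k>T$. We write

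$$\Lambda=\Lambda_{J+2},\qquad w_i^{(k)}=(1-\xi)z_i^{(k)},\qquad \Xi=\frac H{10}\sum_{s=1}^J\frac{\|e_s\|^2}{\Lambda_s}.$$

Assumptions 1 and 2 are in force throughout this section. We begin with the dual update.

**Lemma 3.** *For every realization of the random directions,*

$$\sum_{s=1}^J\rho_s^\top\Gamma_s\ge18W(\Lambda-\Lambda_1)+\Xi,\tag{11}$$

$$\mathrm{Reg}^c\le38NW\big(1+\log(\Lambda/\Lambda_1)\big).\tag{12}$$

The correction for block $s$ is made at iteration $k_{s+2}$, by which time both the agent and the comparator have moved. We measure this displacement by

$$r_{i,s}=\frac1\tau\sum_{k\in\mathcal K_s}\Big(\|x_i^{(k)}-y_i^{(k_{s+2})}\|+\|w_i^{(k)}-w_i^{(k_{s+2})}\|\Big)\le2.$$

**Lemma 4.** *For every agent $i$ and every realization,*

$$\begin{aligned}
&\sum_{s=1}^J\Big(\sum_{k\in\mathcal K_s}\langle\ell_i^{(k)},x_i^{(k)}-w_i^{(k)}\rangle+\langle M_{i,s}e_s,\,y_i^{(k_{s+2})}-w_i^{(k_{s+2})}\rangle\Big)\\
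&\qquad\le\Big(1+\frac52P_i(z)\Big)(\gamma+b\Lambda)+\sum_{s=1}^J\sum_{k\in\mathcal K_s}a_s\|\ell_i^{(k)}\|^2-\sum_{s=1}^J\frac{r_{i,s}^2}{36a_s}.
\end{aligned}\tag{13}$$

The last term of Equation (13) is the benefit of the anchor. The outdated dual variable causes an error of order $\tau\|e_s\|r_{i,s}$ in each block. The next lemma offsets this product by the squares in Equations (11) and (13).

**Lemma 5.** *If $z$ is feasible and $P(z)\le\bar P$, then*

$$\mathbb E\Big[\frac{\mathrm{Reg}(z)}N+\sum_{s=1}^J\rho_s^\top\Gamma_s-\Xi\Big]\le\Big(1+\frac52P(z)\Big)\gamma+\frac{2\bar nT}\gamma+2+17W\,\mathbb E[\Lambda].\tag{14}$$

Lemmas 3 and 4 are proved in Appendix A, and Lemma 5 in Appendix B. Together they give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, let $z$ be any feasible comparator with $P(z)\le\bar P$. Then Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Reg}(z)]\le N\Big(\big(1+\tfrac52P(z)\big)\sqrt{\frac{\bar nT}{1+P_0}}+2\sqrt{\bar nT(1+P_0)}+3\Big),\tag{15}$$

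$$\mathbb E[\mathrm{Reg}^c]\le60N\sqrt{\bar nT(1+\bar P)+\min\{\tau^2(1+\bar P),\tau T\}}\;\log(60T).\tag{16}$$

*In particular, the choice $P_0=\bar P$ gives*

$$\mathbb E[\mathrm{Reg}(z)]\le8N\sqrt{\bar nT(1+\bar P)}.$$

*Moreover, for each $\varepsilon\in(0,1)$, we have $\mathrm{Reg}^c\le60NW\log(60T/\varepsilon)$ with probability at least $1-\varepsilon$.*

The proof is in Appendix C. The bound (15) contains none of $\tau$, $B$, and $\mu$. For $\tau\le\sqrt{\bar nT}$, the delay increases the bound (16) by a factor of at most $\sqrt2$.

For a comparison with [5], suppose that the optimal strategies drift at a uniform speed with path length $T^\beta$. Then $V_T$ is of order $T^{1/2+\beta}$, and the regret bound in Equation (1) is sublinear only for $\beta<1/2$. On a fixed network, Theorem 1 gives both metrics the exponent $(1+\beta)/2$, which is below $1$ for every $\beta<1$.

Like the known-path-length results of [7, 12], Theorem 1 uses $\bar P$ as an input. It also uses $T$ and $\tau$, whereas the algorithm of [5] uses none of the three. Restarting gives a comparison without these inputs.

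**Corollary 1.** *Fix $c\in[0,1/2)$. For $p=0,1,\dots$, restart Algorithm 1 at iteration $T_p=2^p$ with horizon $T_p$, block length $\lceil\sqrt{T_p}\rceil$, $P_0=0$, and $\bar P=T_p^{1/2+c}$. Use the first protocol of Lemma 1, and replace any sum that has not arrived in time by zero. For a feasible comparator $z$, let $V_T=\sum_{k<T}\sqrt k\sum_i\|z_i^{(k+1)}-z_i^{(k)}\|$. Then*

$$\mathbb E[\mathrm{Reg}(z)]=O\big(\sqrt T+V_T+\tau_0^2\big),$$

$$\mathbb E[\mathrm{Reg}^c]=O\big(T^{\frac34+\frac c2}\log T+\min\{T,V_T^{1/(1+c)}\}+\tau_0^2\big),$$

*with constants depending only on $N$ and $\bar n$.*

This corollary is also proved in Appendix C. For $c<1/4$, we have $T^{3/4+c/2}\log T=o(T^{1-c/2})$. Also, $\min\{T,V_T^{1/(1+c)}\}\le V_T^{1/2}T^{(1-c)/2}$. On a fixed network, Corollary 1 therefore strictly improves the first term of each bound in Equation (1), for every admissible $c$, without increasing the second.

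## 5 | WORST-CASE EXAMPLE

We now show that the delay term in Equation (16) is necessary. Let $m=1$ and $\mathcal X_i=\frac12\mathbb B^{n_i}$. Let the graph be complete, with delay $\kappa_{ij}^{(k)}=\tau-1$ on every link, so that $\tau$ is a latency.

The example is a resource allocation problem with $N'=\lfloor N/2\rfloor$ users and $N'$ suppliers. Any remaining agent has zero functions. For $k\in\mathcal K_s$, set

$$\begin{aligned}
\text{users:}\quad&f_{i,k}(x_i)=-\pi_s[x_i]_1,&&g_{i,k}(x_i)=[x_i]_1,\\
\text{suppliers:}\quad&f_{i,k}(x_i)=0,&&g_{i,k}(x_i)=-\sigma_s/4,
\end{aligned}\tag{17}$$

where $[x_i]_1$ is the first coordinate, $\pi_s\in[0,1]$ is the value of the resource, and $\sigma_s\in\{-1,1\}$ is the supply. The users learn the supply only after the block has ended. The values will be chosen so that, by then, correcting an imbalance has become unfavourable.

**Theorem 2.** *Consider any algorithm on this network. It may use shared randomness and messages of any size, and each agent may see its own functions in full after each decision. Suppose that it guarantees*

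$$\mathbb E[\mathrm{Reg}(z)]\le R,\qquad\mathbb E\Big[\Big[\sum_{k\in\mathcal K}G_k(x^{(k)})\Big]_+\Big]\le C$$

*whenever Assumption 2 holds and $z$ is feasible with $P(z)\le\bar P$. Then, with $K$ as in Equation (4),*

$$2^hR+C\ge\frac{N\tau\sqrt{hK}}{36}\quad\text{for every integer }1\le h\le K,\tag{18}$$

$$R\ge\frac N7\sqrt{T\min\{1+\bar P,T\}}.\tag{19}$$

*Inequality (18) holds even if the guarantee is required only for affine functions with a common Slater point, and only against optimal strategies.*

The proof is in Appendix D. Inequality (19) is the known lower bound for general comparators [20], included for completeness. Inequality (18) is the new part, and it has two consequences.

First, take $h=1$. Since $\min\{T,W\}\le\sqrt{\bar nT\min\{1+\bar P,T\}}+\tau\sqrt K$, Equations (18) and (19) give

$$\max\{R,C\}\ge\frac{N\min\{T,W\}}{115\sqrt{\bar n}}.$$

Theorem 1 and Equation (3) give $\max\{R,C\}\le60N\min\{T,W\}\log(60T)$ for Algorithm 1 with $P_0=\bar P$. For fixed $\bar n$, the minimax value is thus $N\min\{T,W\}$ up to a factor $O(\log T)$, for all $N$, $T$, $\bar P$, and $\tau$. For bounded path length, delays begin to matter at $\tau$ of order $\sqrt T$, up to the same factor.

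Second, delay-independent regret forces some logarithmic factor in the violation. For example, fix $N$ and $\bar n$, and let $\tau=\lceil T^{3/4}\rceil$ and $\bar P=T^{1/4}$. Algorithm 1 has regret $O(T^{5/8})$ and violation $O(T^{7/8}\log T)$. By Equation (18) with $h=\lfloor\frac18\log_2T\rfloor$, every algorithm with this regret has violation $\Omega(T^{7/8}\sqrt{\log T})$.

## 6 | CONCLUSION

For separable online problems with coupled constraints and two-point feedback, communication delays need not affect the order of the dynamic regret. They add a term of order $\min\{\tau\sqrt{1+\bar P},\sqrt{\tau T}\}$ to the constraint violation, and this term is tight up to a logarithm. The exact logarithmic factor remains open. The term $\sqrt{T(1+\bar P)}$ has been shown to be necessary only for the regret against general feasible comparators, and we do not claim that it is necessary for the violation alone.

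## REFERENCES

1. Yi, X., Li, X., Xie, L., Johansson, K.H.: Distributed online convex optimization with time-varying coupled inequality constraints. IEEE Trans. Signal Process. 68, 731–746 (2020)
2. Wang, D., Zhu, D., Sou, K.C., Lu, J.: Distributed online optimization with coupled inequality constraints over unbalanced directed networks. arXiv:2309.01509 (2023)
3. Pan, Z., Lei, H., Zuo, F., Bian, Z., Li, T.: Distributed online convex optimization with nonseparable costs and constraints. arXiv:2602.10452 (2026)
4. Yi, X., Li, X., Yang, T., Xie, L., Chai, T., Johansson, K.H.: Distributed bandit online convex optimization with time-varying coupled inequality constraints. IEEE Trans. Autom. Control 66(10), 4620–4635 (2021)
5. Inoue, K., Hayashi, N., Takai, S.: Distributed zeroth-order online optimization with communication delays. IET Control Theory Appl. 19, e12759 (2025)
6. Sinha, A., Vaze, R.: Optimal algorithms for online convex optimization with adversarial constraints. Adv. Neural Inf. Process. Syst. 37 (2024)
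7. Lekeufack, J., Jordan, M.I.: An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060 (2024)
8. Supantha, S., Sinha, A.: Universal dynamic regret and constraint violation bounds for constrained online convex optimization. arXiv:2510.01867 (2025)
9. Yu, K., Lee, J., Lee, D.: Constrained online convex optimization without Slater's condition. arXiv:2606.31480 (2026)
10. Weinberger, M.J., Ordentlich, E.: On delayed prediction of individual sequences. IEEE Trans. Inf. Theory 48(7), 1959–1976 (2002)
11. Cao, X., Zhang, J., Poor, H.V.: Constrained online convex optimization with feedback delays. IEEE Trans. Autom. Control 66(11), 5049–5064 (2021)
12. Abdullah, M., Iosifidis, G., Elayoubi, S.E., Chahed, T.: Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302 (2026)
13. Streeter, M., McMahan, H.B.: No-regret algorithms for unconstrained online convex optimization. Adv. Neural Inf. Process. Syst. 25 (2012)
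14. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision 40(1), 120–145 (2011)
15. Flaspohler, G., et al.: Online learning with optimism and delay. In: Proc. 38th Int. Conf. Machine Learning (2021)
16. Zhang, S., Choromanska, A., LeCun, Y.: Deep learning with elastic averaging SGD. Adv. Neural Inf. Process. Syst. 28 (2015)
17. Mertens, J.-F., Zamir, S.: The maximal variation of a bounded martingale. Israel J. Math. 27, 252–276 (1977)
18. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: Proc. 16th ACM-SIAM Symp. Discrete Algorithms, pp. 385–394 (2005)
19. Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. 18(52), 1–11 (2017)
20. Zhang, L., Lu, S., Zhou, Z.-H.: Adaptive online learning in dynamic environments. Adv. Neural Inf. Process. Syst. 31 (2018)

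## APPENDIX A: PROOFS OF LEMMAS 1–4

**Proof of Lemma 1.** Suppose that a non-empty proper subset of the agents holds a given vector at the start of iteration $k$. The $2B-1$ iterations $k+\mu-1,\dots,k+\mu+2B-3$ contain a complete window of Assumption 1, so at one of them an edge leaves the subset. The message on that edge was composed at iteration $k$ or later, and hence contains the vector. Thus one more agent holds it at the start of iteration $k+2B+\mu-2$. Repeating this at most $N-1$ times proves the first claim. For the second, relay the $N$ vectors in consecutive slots of length $\tau_0$. □

**Proof of Lemma 2, part 3.** The function $\psi(u)=(\varphi(x+\delta u)-\varphi(x-\delta u))/(2\delta)$ is odd and $L$-Lipschitz, and $\|\tilde d_\varphi\|^2=n_i^2\psi^2$. If $n_i=1$, then $|\psi|\le L$. If $n_i\ge2$, the Poincaré inequality on the unit sphere of $\mathbb R^{n_i}$ bounds the variance of an $L$-Lipschitz function by $L^2/(n_i-1)$. Since $\mathbb E\psi=0$, we get $\mathbb E\|\tilde d_\varphi\|^2\le n_i^2L^2/(n_i-1)\le2n_iL^2$. □

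**Proof of Lemma 3.** For a feasible $z$, we have $\sum_i\bar g_i^{(k)}\le\sum_i(\bar g_i^{(k)}-g_{i,k}(z_i^{(k)}))$, and each summand on the right has norm at most $1$. Hence $\|[\Gamma_s]_+\|\le\tau$. Since $\|q_{s-1}\|\le1$, it follows that $o_s\le\tau/H\le1/36$. Equation (9) then gives

$$\Lambda_s\le\Lambda_{s+1}\le\Lambda_{s+2}\le\tfrac{19}{18}\Lambda_s,\qquad\sum_{s=1}^J\Lambda_so_s=\Lambda-\Lambda_1.\tag{A1}$$

We first prove Equation (11). The vector $q_s$ vanishes in every coordinate where $q_{s-1}+\Gamma_s/H$ is negative, and $\|q_s\|=1$ whenever $o_s>0$. Therefore $q_s^\top(q_{s-1}+\Gamma_s/H)=q_s^\top v_s=\|q_s\|^2+o_s$, which can be written as

$$\frac{q_s^\top\Gamma_s}H=\frac12\big(\|q_s\|^2-\|q_{s-1}\|^2\big)+\frac12\|q_s-q_{s-1}\|^2+o_s.\tag{A2}$$

Summation by parts, with $q_0=\mathbf 0$ and $\|q_s\|\le1$, yields

$$\sum_{s=1}^J\Lambda_s\big(\|q_s\|^2-\|q_{s-1}\|^2\big)\ge-(\Lambda-\Lambda_1).$$

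From $q_{-1}=q_0$ and Equation (A1), we also have

$$\sum_{s=1}^J\frac{\|e_s\|^2}{\Lambda_s}\le2\sum_{s=1}^J(\Lambda_s+\Lambda_{s+1})\|q_s-q_{s-1}\|^2\le5\sum_{s=1}^J\Lambda_s\|q_s-q_{s-1}\|^2.$$

Multiplying Equation (A2) by $H\Lambda_s$ and summing gives $\sum_s\rho_s^\top\Gamma_s\ge\frac H2(\Lambda-\Lambda_1)+\Xi$, which is Equation (11).

For Equation (12), observe that $\Gamma_s/H\le v_s-q_{s-1}=q_s-q_{s-1}+o_sq_s$. Hence

$$\sum_{s=s'}^{s''}\Gamma_s\le H\Big(q_{s''}+\sum_{s=s'}^{s''}o_sq_s\Big).$$

Every interval of $\mathcal K$ consists of consecutive complete blocks and at most $2\tau$ further iterations. Using $g_{i,k}(x_i^{(k)})\le\bar g_i^{(k)}$ on the former and Equation (3) on the latter, we obtain

$$\frac{\mathrm{Reg}^c}N\le2\tau+H+H\sum_{s=1}^Jo_s\le38W+36W\sum_{s=1}^Jo_s.$$

Finally,

$$\log\frac{\Lambda_{s+2}}{\Lambda_{s+1}}\ge\frac{\Lambda_{s+2}-\Lambda_{s+1}}{\Lambda_{s+2}}=\frac{\Lambda_so_s}{\Lambda_{s+2}}\ge\frac{18}{19}o_s.$$

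Thus $\sum_so_s\le\frac{19}{18}\log(\Lambda/\Lambda_1)$, and Equation (12) follows. □

**Proof of Lemma 4.** We omit the index $i$. Fix $k\in\mathcal K_s$, and abbreviate $x^{(k)},y^{(k)},w^{(k)},\ell^{(k)}$ by $x,y,w,\ell$. For $x'=x-\theta(x-y)$ and $y'=y+\theta(x-y)$, we have the identity

$$\|x'-w\|^2+\|y'-w\|^2=\|x-w\|^2+\|y-w\|^2-2\theta(1-\theta)\|x-y\|^2.$$

Equation (6) and the inequality $2a_s\theta\langle\ell,x-y\rangle\le a_s^2\|\ell\|^2+\theta^2\|x-y\|^2$ give

$$\|x^{(k+1)}-w\|^2\le\|x'-w\|^2-2a_s\langle\ell,x-w\rangle+2a_s^2\|\ell\|^2+\theta^2\|x-y\|^2.$$

Since $\theta\le1/3$, we have $2\theta-3\theta^2\ge\theta$. Therefore

$$\begin{aligned}
\|x^{(k+1)}-w\|^2+\|y'-w\|^2\le{}&\|x-w\|^2+\|y-w\|^2\\
&-2a_s\langle\ell,x-w\rangle+2a_s^2\|\ell\|^2-\theta\|x-y\|^2.
\end{aligned}\tag{A3}$$

All distances are at most $1$. Replacing $w$ by $w^{(k+1)}$ on the left therefore increases that side by at most $4\|w^{(k+1)}-w^{(k)}\|$.

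Let $\Delta_s$ be the distance moved in the correction (10) at the end of block $s$, with $\Delta_1=0$. Define

$$\Psi_s=\|x^{(k_s)}-w^{(k_s)}\|^2+\|y^{(k_s)}-w^{(k_s)}\|^2\in[0,2],\qquad p_s=\sum_{k\in\mathcal K_s}\|w^{(k+1)}-w^{(k)}\|,$$

$$\beta_s=\Big(\theta\sum_{k\in\mathcal K_s}\|x^{(k)}-y^{(k)}\|^2\Big)^{1/2},\qquad E_s=\beta_s^2+\Delta_s^2.$$

We sum Equation (A3) over the block and apply Equation (2) to the correction. With the convention $M_0e_0=\mathbf 0$, this gives, for $1\le s\le J+1$,

$$\begin{aligned}
&\sum_{k\in\mathcal K_s}\langle\ell^{(k)},x^{(k)}-w^{(k)}\rangle+\langle M_{s-1}e_{s-1},y^{(k_{s+1})}-w^{(k_{s+1})}\rangle\\
&\qquad\le\frac{\Psi_s-\Psi_{s+1}+4p_s-E_s}{2a_s}+a_s\sum_{k\in\mathcal K_s}\|\ell^{(k)}\|^2.
\end{aligned}\tag{A4}$$

Next, we bound $r_s$. By the Cauchy–Schwarz inequality, the average of $\|x^{(k)}-y^{(k)}\|$ over block $s$ is at most $\sqrt3\beta_s$. Hence the steps (7) in that block have total length at most $\beta_s/\sqrt3$. For $k\in\mathcal K_s$, it follows that

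$$\|y^{(k)}-y^{(k_{s+2})}\|\le\frac{\beta_s+\beta_{s+1}}{\sqrt3}+\Delta_s+\Delta_{s+1}.$$

Moreover, $\|w^{(k)}-w^{(k_{s+2})}\|\le\min\{1,p_s+p_{s+1}\}\le\sqrt{p_s+p_{s+1}}$. Thus

$$r_s\le\tfrac4{\sqrt3}\beta_s+\tfrac1{\sqrt3}\beta_{s+1}+\Delta_s+\Delta_{s+1}+\sqrt{p_s+p_{s+1}}.$$

The squares of the five coefficients sum to $26/3<9$, so $r_s^2\le9(E_s+E_{s+1}+p_s+p_{s+1})$. As $1/a_s$ is non-decreasing,

$$\sum_{s=1}^J\frac{r_s^2}{36a_s}\le\sum_{s=1}^{J+1}\frac{E_s+p_s}{2a_s},\qquad\sum_{s=1}^{J+1}\frac{\Psi_s-\Psi_{s+1}}{2a_s}\le\frac1{a_{J+1}}.\tag{A5}$$

We now sum Equation (A4) over $s$ and use Equation (A5). Since $\ell^{(k)}=\mathbf 0$ in block $J+1$, $\sum_sp_s\le P_i(z)$, and $1/a_{J+1}\le\gamma+b\Lambda$, we obtain Equation (13). □

## APPENDIX B: PROOF OF LEMMA 5

Let $\mathcal F_k$ be generated by all directions drawn before iteration $k$. Then $x_i^{(k)}$ is $\mathcal F_k$-measurable, and $\Lambda_s$, $a_s$, and $q_{s-2}$ are $\mathcal F_{k_s}$-measurable. In contrast, $\rho_s$ and $e_s$ depend on the directions of block $s$, so we handle them only through pathwise inequalities. By Equation (A1), all random variables below are bounded.

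Let $A_i^{(k)}$ be the matrix whose columns are the gradients at $x_i^{(k)}$ of the smoothed components of $g_{i,k}$. By Lemma 2, $\|A_i^{(k)}\|_F\le1$ and $\mathbb E[\tilde D_i^{(k)}\mid\mathcal F_k]=A_i^{(k)}$. For $k\in\mathcal K_s$, put

$$\bar\ell_i^{(k)}=\mathbb E[\ell_i^{(k)}\mid\mathcal F_k]=\nabla\tilde f_{i,k}(x_i^{(k)})+\Lambda_sA_i^{(k)}q_{s-2},\qquad Z_{i,s}=M_{i,s}-\sum_{k\in\mathcal K_s}A_i^{(k)}.$$

The function $f_{i,k}+\rho_s^\top g_{i,k}$ is convex and $(1+\Lambda_s)$-Lipschitz. The gradient of its smoothing at $x_i^{(k)}$ is $\bar\ell_i^{(k)}+A_i^{(k)}e_s$. We also have $\|\bar g_i^{(k)}-g_{i,k}(x_i^{(k)})\|\le\delta$, $\|w_i^{(k)}-z_i^{(k)}\|\le\xi$, and $2\delta+\xi\le2/T$. Lemma 2 therefore gives, for $k\le T$,

$$\begin{aligned}
&f_{i,k}(x_i^{(k)})-f_{i,k}(z_i^{(k)})+\rho_s^\top\big(\bar g_i^{(k)}-g_{i,k}(z_i^{(k)})\big)\\
&\qquad\le\langle\bar\ell_i^{(k)}+A_i^{(k)}e_s,\,x_i^{(k)}-w_i^{(k)}\rangle+\frac{2(1+\Lambda)}T.
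\end{aligned}\tag{B1}$$

The vector $\rho_s\ge\mathbf 0$ is common to all agents, and $z$ is feasible. Hence the left-hand side, summed over $k$ and averaged over $i$, is at least $\mathrm{Reg}(z)/N+\sum_s\rho_s^\top\Gamma_s$.

Let $\eta_{i,s}=y_i^{(k_{s+2})}-w_i^{(k_{s+2})}$, so that $\|\eta_{i,s}\|\le1$. The definition of $r_{i,s}$ and Young's inequality give

$$\begin{aligned}
\sum_{k\in\mathcal K_s}\langle A_i^{(k)}e_s,x_i^{(k)}-w_i^{(k)}\rangle
&\le\langle M_{i,s}e_s,\eta_{i,s}\rangle+\|e_s\|\big(\|Z_{i,s}\|_F+\tau r_{i,s}\big)\\
&\le\langle M_{i,s}e_s,\eta_{i,s}\rangle+\frac{H\|e_s\|^2}{10\Lambda_s}+\frac{5\Lambda_s}H\big(\|Z_{i,s}\|_F^2+\tau^2r_{i,s}^2\big).
\end{aligned}\tag{B2}$$

Since $x_i^{(k)}-w_i^{(k)}$ is $\mathcal F_k$-measurable, we may replace $\bar\ell_i^{(k)}$ by $\ell_i^{(k)}$ in the expectation of Equation (B1). Combining Equations (B1), (B2), and (13), we find that the left-hand side of Equation (14) is at most

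$$\mathbb E\Big[\big(1+\tfrac52P(z)\big)(\gamma+b\Lambda)+2+2\Lambda+Y_1+Y_2+Y_3\Big],\tag{B3}$$

where, with $s$ ranging over $1,\dots,J$,

$$Y_1=\frac1N\sum_{i,s}\sum_{k\in\mathcal K_s}a_s\|\ell_i^{(k)}\|^2,\qquad Y_2=\frac5{NH}\sum_{i,s}\Lambda_s\|Z_{i,s}\|_F^2,$$

$$Y_3=\frac1N\sum_{i,s}\Big(\frac{5\tau^2\Lambda_s}H-\frac1{36a_s}\Big)r_{i,s}^2.$$

To bound $Y_1$, note that $\ell_i^{(k)}$ is the two-point estimate of the $\mathcal F_k$-measurable function $f_{i,k}+\Lambda_sq_{s-2}^\top g_{i,k}$. Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbb E\big[a_s\|\ell_i^{(k)}\|^2\mid\mathcal F_k\big]\le\frac{2n_i(1+\Lambda_s)^2}{\gamma+b\Lambda_s}\le2n_i\Big(\frac1\gamma+\frac{\Lambda_s}b\Big).$$

Only iterations $k\le T$ contribute, and $\bar nT(1+\bar P)\le W^2$. Hence

$$\mathbb E[Y_1]\le\frac{2\bar nT}\gamma+\frac25W\,\mathbb E[\Lambda].$$

To bound $Y_2$, note that $Z_{i,s}$ is a sum of martingale differences. Applying Lemma 2 to each column gives $\mathbb E[\|Z_{i,s}\|_F^2\mid\mathcal F_{k_s}]\le2n_i|\mathcal K_s\cap\mathcal K|$. Since $\Lambda_s$ is $\mathcal F_{k_s}$-measurable and at most $\Lambda$,

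$$\mathbb E[Y_2]\le\frac{10\bar nT}H\,\mathbb E[\Lambda]\le\frac5{18}W\,\mathbb E[\Lambda].$$

For $Y_3$, there are two cases. If $K=1+\bar P$, then $W^2\ge\tau^2(1+\bar P)$, and so

$$\frac1{36a_s}\ge\frac{5W\Lambda_s}{36(1+\bar P)}\ge\frac{5\tau^2\Lambda_s}H.$$

In this case $Y_3\le0$. If $K=T/\tau$, then $W^2\ge\tau T$. Using $r_{i,s}\le2$ and $J\tau\le2T$, we get

$$Y_3\le\frac{20\tau^2J}H\Lambda\le\frac{10}9W\Lambda.$$

Finally, $P(z)\le\bar P$ implies $(1+\frac52P(z))b\le\frac{25}2W$, and $2\Lambda\le2W\Lambda$. The coefficient of $W\,\mathbb E[\Lambda]$ in Equation (B3) is therefore at most

$$\frac{25}2+2+\frac25+\frac5{18}+\frac{10}9<17.$$

This proves Equation (14). □

## APPENDIX C: PROOFS OF THEOREM 1 AND COROLLARY 1

**Proof of Theorem 1.** We substitute Equation (11) into Equation (14). Since $18W\Lambda_1=1$,

$$\frac{\mathbb E[\mathrm{Reg}(z)]}N+W\,\mathbb E[\Lambda]\le U:=\Big(1+\frac52P(z)\Big)\gamma+\frac{2\bar nT}\gamma+3.\tag{C1}$$

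Dropping $W\,\mathbb E[\Lambda]\ge0$ gives Equation (15). If $P_0=\bar P$, then $U\le\frac92\sqrt{\bar nT(1+\bar P)}+3\le8\sqrt{\bar nT(1+\bar P)}$.

If $W\ge T$, both violation bounds follow from Equation (3). Suppose that $W<T$. Then $1+\bar P<T$, and

$$U\le\tfrac52\sqrt{1+\bar P}\,W+2W+3\le\tfrac{15}2T^{3/2}.$$

Equation (3) gives $\mathrm{Reg}(z)\ge-NT$, so Equation (C1) yields

$$\mathbb E[\Lambda/\Lambda_1]=18W\,\mathbb E[\Lambda]\le18(T+U)\le153T^{3/2}.$$

By Equation (12) and Jensen's inequality,

$$\mathbb E[\mathrm{Reg}^c]\le38NW\big(1+\log(153T^{3/2})\big)\le60NW\log(60T).$$

By Markov's inequality, $\Lambda/\Lambda_1\le153T^{3/2}/\varepsilon$ with probability at least $1-\varepsilon$. Substituting this into Equation (12) proves the last claim. □

**Proof of Corollary 1.** Call the iterations $T_p\le k<2T_p$ phase $p$. We complete the last phase with zero functions and a constant comparator, which changes no decision up to time $T$. Regret is additive over the phases, and violation is subadditive. Let $P^{(p)}$ be the path length per agent within phase $p$. Then

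$$N\sum_p\sqrt{T_p}\,P^{(p)}\le V_T.\tag{C2}$$

The phases with $T_p\le\tau_0^2$ have total length at most $2\tau_0^2$. By Equation (3), they contribute at most $2N\tau_0^2$ to each metric. In every other phase, the block length is a latency, and we distinguish two cases.

If $P^{(p)}\le T_p^{1/2+c}$, then Theorem 1 applies with $W^2\le2(\bar n+4)T_p^{3/2+c}$. The phase contributes $O(\sqrt{T_p}(1+P^{(p)}))$ to the expected regret and $O(T_p^{3/4+c/2}\log T)$ to the expected violation. By Equation (C2), these contributions sum to $O(\sqrt T+V_T)$ and $O(T^{3/4+c/2}\log T)$.

If $P^{(p)}>T_p^{1/2+c}$, then Equation (C2) gives $T_p^{1+c}\le V_T$. Such phases have total length at most $2\min\{T,V_T^{1/(1+c)}\}$, and each iteration contributes at most $N$ to each metric. If such a phase exists, then $V_T\ge1$, so the resulting regret is $O(V_T)$. □

## APPENDIX D: PROOF OF THEOREM 2

A sum $S_L$ of $L$ independent uniform signs satisfies $\mathbb ES_L^2=L$ and $\mathbb ES_L^4\le3L^2$. Hölder's inequality therefore gives

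$$\mathbb E|S_L|\ge\frac{(\mathbb ES_L^2)^{3/2}}{(\mathbb ES_L^4)^{1/2}}\ge\sqrt{L/3}.\tag{D1}$$

We first prove Equation (18). Let $L_0$ be the largest odd integer not exceeding $K/h$, and let $L=hL_0$. Then $L_0\ge K/(3h)$ and $L\le K$, so the first $L$ blocks lie in $\mathcal K$.

Before the algorithm starts, draw independent uniform signs $\sigma_1,\dots,\sigma_L$ and split them into $h$ groups of size $L_0$. Let $\mathcal A$ be the event that every group has a negative sum, so that $\Pr(\mathcal A)=2^{-h}$. In Equation (17), take

$$\pi_s=\Pr(\mathcal A\mid\sigma_1,\dots,\sigma_{s-1})\quad\text{for }s\le L,$$

and take $\pi_s=\mathbb 1_{\mathcal A}$ and $\sigma_s=\sigma_L$ for $s>L$.

Each realization is an instance with affine functions that satisfies Assumption 2. Setting $[x_i]_1=-3/8$ for the users, and all other coordinates to zero, gives an interior point with $G_k\le-N'/8$ for every $k$. For $k\in\mathcal K_s$, let $[z_i^{(k)}]_1=\sigma_s/4$ for the users, with all other coordinates zero. This is a sequence of optimal strategies, and $P(z)\le(L-1)/4\le\bar P$.

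Let $X_k$ be the sum of $[x_i^{(k)}]_1$ over the users. For $k\in\mathcal K_s$,

$$G_k(x^{(k)})=X_k-\frac{N'\sigma_s}4,\qquad F_k(x^{(k)})-F_k(z^{(k)})=-\pi_sG_k(x^{(k)}).$$

Since $\pi_s=\mathbb 1_{\mathcal A}$ for $s>L$, we obtain

$$\mathrm{Reg}(z)+\mathbb 1_{\mathcal A}\sum_{k\in\mathcal K}G_k(x^{(k)})=\sum_{s=1}^L\sum_{k\in\mathcal K_s}(\mathbb 1_{\mathcal A}-\pi_s)\Big(X_k-\frac{N'\sigma_s}4\Big).\tag{D2}$$

Conditioning on the signs and applying the assumed guarantees shows that the left-hand side has expectation at most $R+2^{-h}C$.

For the right-hand side, note that a message composed at or after iteration $k_s$ cannot affect another agent's decision before iteration $k_s+\tau=k_{s+1}$. The users' own functions up to block $s$ depend only on $\sigma_1,\dots,\sigma_{s-1}$. Hence, for $k\in\mathcal K_s$, the variable $X_k$ is a function of these signs and of the algorithm's randomness. It follows that $\mathbb E[(\mathbb 1_{\mathcal A}-\pi_s)X_k]=0$. We also have $\mathbb E[\pi_s\sigma_s]=0$.

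By the independence and symmetry of the groups, the right-hand side of Equation (D2) therefore has expectation

$$-\frac{N'\tau}4\,\mathbb E\Big[\mathbb 1_{\mathcal A}\sum_{s=1}^L\sigma_s\Big]=\frac{N'\tau}4\,2^{-h}h\,\mathbb E|S_{L_0}|\ge2^{-h}\,\frac{N\tau\sqrt{hK}}{36}.$$

The last step uses Equation (D1), $N'\ge N/3$, and $L_0\ge K/(3h)$. Multiplying by $2^h$ proves Equation (18).

For Equation (19), let $K'=\min\{1+\bar P,T\}$ and $L=\lfloor K'\rfloor\ge K'/2$. Partition $\mathcal K$ into $L$ intervals, each of length at least $T/(2L)$. Let $g_{i,k}=0$ and $f_{i,k}(x_i)=\omega_k[x_i]_1$, where the $\omega_k$ are independent uniform signs. Every algorithm then has expected total cost zero.

On each interval, let the comparator be a constant minimizer of that interval's total cost. Its path length per agent is at most $L-1\le\bar P$. By Equation (D1),

$$R\ge\frac N2L\sqrt{\frac T{6L}}\ge N\sqrt{\frac{TK'}{48}}\ge\frac N7\sqrt{TK'}.\qquad\square$$
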